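# How Wrong Can Random Projection Ensemble QDA Be When the Parameters Are Known?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random projection ensemble for quadratic discriminant analysis (RPE-QDA) averages the discriminant functions of many $d$-dimensional projections of $p$-dimensional Gaussian data. With known parameters, every member of the ensemble is a Bayes rule, so it is at least as accurate as a coin toss and improves with $d$. We show that the average inherits neither property. For two equally likely classes, the supremum of its misclassification probability is exactly $\mathbb P(\chi_1^2\le1)=0.6827\ldots$. This value is approached, with Bayes risk near zero, simultaneously for all but boundedly many $d$. The errors at $d=1,\ldots,p-3$ can be any prescribed numbers strictly between the Bayes risk and $1/2$. As $p\to\infty$, the limiting errors at $m$ well-separated dimensions fill exactly the cube $[0,0.6827\ldots]^m$. In a spiked model, $d=1$ can classify perfectly while $d=\lceil\log p\rceil$ is wrong 68% of the time. Perfect classification does pass to larger $d$ when all eigenvalues lie in a fixed interval $[1,\kappa]$, and this fails as soon as $\kappa$ may diverge.

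## 1 Introduction

A classifier assigns a vector of $p$ measurements to one of several populations. For Gaussian populations, the optimal classifier is quadratic discriminant analysis (QDA). In gene expression studies, where $p$ is in the thousands and there are a few dozen patients, the covariance matrices that QDA requires cannot be estimated and inverted.

Random projections offer a way around this difficulty. One maps the data to a random $d$-dimensional space, applies a classical rule there, and pools the results over many maps. Deb, Mukhopadhyay and Dutta (2025), henceforth DMD, study the classifier RPE-QDA, which pools by averaging the projected QDA discriminants. For spiked covariance matrices and a Kullback–Leibler (KL) divergence of order $p$, they establish *perfect classification*, meaning that the error tends to zero. They take $d$ of order $\log p$, and their Remark 1 expresses the natural expectation that a larger $d$ discriminates better.

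This expectation has a sound basis. With the true parameters, a single projected QDA is the Bayes rule for the projected data. Its error is at most $1/2$ and cannot increase when a row is added to the projection. The average of these discriminants, however, is in general not a log-likelihood ratio. We therefore ask: *how large can the error of RPE-QDA be when nothing has to be estimated, and how can it vary with $d$?*

### 1.1 Our Contributions

Put $c_\star=\mathbb P(\chi_1^2\le1)=0.6827\ldots$. Theorem 1 identifies $c_\star$ as the worst-case error of RPE-QDA. It is approached even by projections that discard only a bounded number of the $p$ dimensions.

Theorems 2 and 3 describe the dependence on $d$. For fixed $p$, the Bayes risk and the errors at $d=1,\ldots,p-3$ can be prescribed exactly. For $p\to\infty$, we determine all possible limits of the errors at well-separated dimensions. In both results, one population is simply an orthogonal image of the other. Theorem 4 gives two conditions under which raising $d$ preserves perfect classification.

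*Related work.* The averaged inverse underlying RPE-QDA was studied by Marzetta et al. (2011). Durrant and Kabán (2015) and Niyazi et al. (2020, 2024) analyzed ensembles of projected linear discriminants, and Zhang and Kabán (2019) examined quadratic ones empirically. Palias and Kabán (2023) bounded the error of a single projected QDA. Cannings and Samworth (2017) bounded the excess risk of a voting ensemble in terms of that of its members. None of these works determines the worst case of the averaged quadratic rule or its possible error curves.

The closest analogues of Theorem 2 concern other objects. Cover and Van Campenhout (1977) realized every monotone ordering of Bayes risks over feature subsets. Chen et al. (2021) designed arbitrary patterns of ascent and descent for the risk of least squares, where the cause is estimation error. There is no estimation error here.

### 1.2 Notations

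1. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a/b\to0$.
2. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\preceq$ is the positive semidefinite order, and $\oplus$ is the block diagonal sum.
3. The $e_i$ are the coordinate vectors. The vectors $\xi$ and $\xi'$ are independent and standard Gaussian.

## 2 The Random Projection Ensemble for QDA

Let $P_k=N_p(\mu_k,\Sigma_k)$, $k=0,1$, be equally likely populations with positive definite covariance matrices. For a $d\times p$ matrix $R$ of rank $d$, let $D^R(z)$ be the log-likelihood ratio of $P_0$ to $P_1$ based on $Rz$. Given $R_1,\ldots,R_B$, RPE-QDA selects class 0 when $B^{-1}\sum_bD^{R_b}(z)>0$.

As in the theory of DMD, we take matrices with independent $N(0,1)$ entries and let $B\to\infty$. Define
$$\Psi_R(\Sigma)=R^\top(R\Sigma R^\top)^{-1}R,\qquad \Psi_d(\Sigma)=\mathbb E\Psi_R(\Sigma),\qquad F_d(\Sigma)=\mathbb E\log\det(R\Sigma R^\top).$$
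The limiting discriminant $D_d=\mathbb E_RD^R$ is given by
$$2D_d(z)=(z-\mu_1)^\top\Psi_d(\Sigma_1)(z-\mu_1)-(z-\mu_0)^\top\Psi_d(\Sigma_0)(z-\mu_0)+F_d(\Sigma_1)-F_d(\Sigma_0).\tag{1}$$
Its misclassification probability is
$$\Delta_d=\tfrac12P_0(D_d\le0)+\tfrac12P_1(D_d>0).$$
In particular, $\Delta_p$ is the Bayes risk. Throughout, $\epsilon=d/p$, and $\Pi$ is the orthogonal projector onto the row space of $R$.

## 3 Theoretical Results

### 3.1 Setup and Assumptions

Call the populations *congruent* if $\mu_0=\mu_1=0$ and $\Sigma_1=U\Sigma_0U^\top$ for an orthogonal $U$. Example 3 and Scheme 4 of DMD are of this type. For later comparison, we recall their three assumptions.

- **(A1)** $\|\mu_k\|^2=O(p)$.
- **(A2)** For some $\alpha,\beta<1$, only $O(p^\beta)$ eigenvalues of $\Sigma_k$ exceed the smallest one. These are $O(p^\alpha)$, and their sum is $o(p/\log p)$.
- **(A3)** Both KL divergences between $P_0$ and $P_1$ are at least a positive constant times $p$.

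The following example is the building block of Theorems 1 and 3.

**Example 1.** Fix $n\ge2$, $a\in(0,1/2)$ and $\delta>0$. Let $L$ be the $n\times n$ lower triangular matrix with $a$ on the diagonal and ones below it. Put $S=\mathrm{diag}(\delta^{-1},\ldots,\delta^{-n})$ and
$$x=S\xi,\qquad y=S^{-1}(L\xi+\delta\xi'),\qquad C=\mathbb E[xy^\top]=SL^\top S^{-1}.$$
The laws of $(x,y)$ and $(x,-y)$ are congruent. Their Bayes risk tends to zero with $\delta$, since the sign of $(LS^{-1}x)^\top Sy$ separates them in the limit.

Consider instead the sign of $x^\top Cy$. The $(i,j)$ entry of $S^2L^\top S^{-2}$ is $\delta^{2(j-i)}L_{ji}$, so this matrix tends to $aI$ as $\delta\to0$. Hence
$$x^\top Cy=\xi^\top S^2L^\top S^{-2}(L\xi+\delta\xi')\longrightarrow a\,\xi^\top L\xi=\frac a2\Big\{\Big(\sum_i\xi_i\Big)^2-(1-2a)\|\xi\|^2\Big\}.$$
As $n\to\infty$, the probability that this limit is negative tends to $\mathbb P(\chi_1^2<1-2a)$. Thus, for every $\rho\in[0,c_\star]$ and $\eta>0$, we can choose $a$, $n$ and $\delta$, in that order, so that
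$$\text{the Bayes risk is below }\eta\qquad\text{and}\qquad|\mathbb P(x^\top Cy<0)-\rho|<\eta.\tag{2}$$

### 3.2 The Worst-Case Error of RPE-QDA

When Example 1 is accompanied by noise coordinates of much larger variance, RPE-QDA reduces to the sign of $x^\top Cy$. Our first theorem shows that nothing worse can happen.

**Theorem 1.**

(a) *For all Gaussian populations and all $d\le p$, we have $\Delta_d\le c_\star$. The same bound holds for every finite ensemble of full-rank matrices.*

(b) *For every $\eta>0$ there is an integer $q$ such that, for every $p>q$, some congruent populations satisfy*
$$\Delta_p<\eta\qquad\text{and}\qquad\Delta_d>c_\star-\eta\quad\text{for all }d\le p-q.$$

### 3.3 Dependence on the Reduced Dimension

**Theorem 2.** *Let $p\ge4$ and $0<\rho_0<1/2$, and let $\rho_1,\ldots,\rho_{p-3}$ be arbitrary numbers in $(\rho_0,1/2)$. There are congruent populations on $\mathbb R^p$ with Bayes risk $\rho_0$ and*
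$$\Delta_d=\rho_d\qquad\text{for }d=1,\ldots,p-3.$$

For instance, RPE-QDA can be 99% accurate at every odd $d\le p-3$ and 51% accurate at every even one. The reason is that, for a rapidly decaying spectrum, $\Psi_d(\Sigma)$ is nearly proportional to the projector onto the last $p-d-1$ eigenvectors. A tiny rotation in the plane of eigenvectors $d+1$ and $d+2$ carries almost no information. It nevertheless adds noise to the ensemble of dimension $d$, and essentially to no other.

In high dimensions, the whole range permitted by Theorem 1 is available.

**Theorem 3.** *Let $p\to\infty$.*

(a) *Fix $m$ and sequences $1\le d_1\ll\cdots\ll d_m\ll p$. The set of limits of $(\Delta_{d_1},\ldots,\Delta_{d_m})$, over all sequences of Gaussian populations, is exactly $[0,c_\star]^m$. Every point is attained by congruent populations with vanishing Bayes risk, $I\preceq\Sigma_k\preceq(p/d_1)I$ and $\mathrm{tr}\,\Sigma_k\le2p$.*

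(b) *Let $\alpha\in(1/2,1)$ and $\eta>0$. There are populations satisfying (A1) and (A2), with both KL divergences at least $p^{2\alpha-1}$, such that*
$$\Delta_1\to0,\qquad\text{whereas}\qquad\lim\Delta_d>c_\star-\eta\quad\text{whenever }\sqrt{\log p}\ll d\ll p^{1-\alpha}.$$

We next give conditions that exclude such reversals.

**Theorem 4.** *Fix $\kappa\ge1$, let $p\to\infty$, and suppose that one of the following holds:*

(a) $I\preceq\Sigma_k\preceq\kappa I$ *for $k=0,1$;*

(b) $\Sigma_0=\Sigma_1\succeq I$ *and* $\mathrm{tr}\,\Sigma_0\le\kappa p$.

*Then, for any sequences $d\le d'\le p$, $\Delta_d\to0$ implies $\Delta_{d'}\to0$.*

**Remark 1.** In part (a), $\kappa$ cannot be replaced by any sequence $\kappa_p\to\infty$. To see this, apply Theorem 3(a) with target $(0,c_\star)$, $d_1=\lceil p/\min(\kappa_p,\sqrt p)\rceil$ and $d_2=\lceil\sqrt{pd_1}\rceil$. The same populations show that equality of the covariance matrices cannot be dropped from part (b). Within the spiked models considered here, the reversal is therefore specific to quadratic discrimination.

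**Remark 2.** The reversal also requires that single projections be imperfect. Let $\bar\Delta_d$ be the mean error of one $d$-dimensional projection. Markov's and Jensen's inequalities, applied to $e^{\mp D_{d'}/2}$, bound $\Delta_{d'}$ by the mean affinity $\int\sqrt{f_0f_1}$ of the projected densities. The affinity decreases when rows are added, and is at most twice the square root of the projected Bayes risk. Hence $\Delta_{d'}\le2\bar\Delta_d^{1/2}$ for all $d'\ge d$.

**Remark 3.** Fix $p$, $d$ and distinct populations. The coefficients of $D^R$ are bounded and locally Lipschitz in the parameters, uniformly in $R$. The error of the sample classifier with equal class sizes therefore tends to $\Delta_d$ as $B$ and the sample size grow. Our examples thus persist, up to any given tolerance, for sufficiently large finite ensembles and samples.

**A comparison with existing literature.** Our results are compatible with the perfect classification theorems of DMD, which assume (A3). Theorem 3(b) shows that the order $p$ in (A3) cannot be lowered to any smaller power of $p$. Just below that order, the choice $d=\lceil\log p\rceil$ can be worse than guessing although $d=1$ is perfect. It also shows that their Theorem 2(b), stated under (A1) and (A2) alone, needs a separation condition or an additive remainder. As stated, it would give $P_0(D_d<0)\to0$ in our example.

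## 4 Discussion

The reduced dimension is usually regarded as a compromise between retained information and estimation error. For RPE-QDA, averaging introduces a third effect. It weights the differences between the populations by factors that change with $d$, and an unhelpful term can dominate at one dimension while being negligible at another. It is therefore sensible to validate several values of $d$, including $d=1$, even with abundant training data.

Our extremal populations are ill-conditioned, and we make no claim about how often such behavior occurs in applications. We have not determined which patterns above $1/2$ are possible at consecutive dimensions, or whether Theorem 2 extends to $d=p-2$ and $p-1$. We also leave open whether $\Delta_d$ is exactly nonincreasing when the covariance matrices are equal.

## 5 Appendix

### 5.1 Proof of the Theorems

Theorem 1 rests on three lemmas. All lemmas are proved in Section 5.2.

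**Lemma 1.** *If $Q$ is a nonconstant polynomial of degree at most two in $\xi$, then $\mathbb P(Q\le\mathbb EQ)\le c_\star$.*

For nonnegative definite forms, see Székely and Bakirov (2003). He et al. (2008) treat indefinite forms with a weaker constant. Lemma 1 is only a tool here, and we claim no novelty for it. We include a proof to keep the paper self-contained.

**Lemma 2.**

(a) *$\Psi_R(\Sigma)$ decreases in $\Sigma$, satisfies $0\preceq\Psi_R(\Sigma)\preceq\Sigma^{-1}$, and equals $\Pi$ at $\Sigma=I$. For orthogonal $U$, we have $\Psi_d(U\Sigma U^\top)=U\Psi_d(\Sigma)U^\top$ and $F_d(U\Sigma U^\top)=F_d(\Sigma)$.*

(b) *For symmetric $A$, $\mathbb E[\Pi A\Pi]=c_1A+c_2(\mathrm{tr}A)I$, where $\epsilon^2\le c_1\le3\epsilon^2$, $c_2\ge0$ and $c_1+pc_2=\epsilon$.*

(c) *If $\Sigma=\mathrm{diag}(\lambda_i)$, then $\Psi_d(\Sigma)$ is diagonal, say $\mathrm{diag}(\psi_i)$. With $h_{ij}=\mathbb E[(\Psi_R)_{ii}(\Psi_R)_{jj}+(\Psi_R)_{ij}^2]$,*
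$$\psi_j-\psi_i=(\lambda_i-\lambda_j)h_{ij},\qquad\sum_j\lambda_jh_{ij}=(d+1)\psi_i.\tag{3}$$

(d) *If, in addition, $\Sigma\succeq I$ and $\mathrm{tr}\,\Sigma\le\kappa p$, then $\psi_i\asymp\min(\epsilon,1/\lambda_i)$, with constants depending only on $\kappa$.*

**Lemma 3.** *Fix $(x,y)$ as in Example 1. For $0<v\le\sigma$, let $A_\pm$ be the covariance matrices of $(\sqrt\sigma x,\pm\sqrt vy)$. Let $\Omega\succeq I_{p-2n}$, $d\le p-2n-6$ and $w=d/(p-2n-d)$. Then*
$$\Psi_d(A_-\oplus\Omega)-\Psi_d(A_+\oplus\Omega)=\sqrt{\sigma v}\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}\oplus0,$$
*where*
$$\|\Gamma\|\lesssim w\min(w,1/\sigma),\qquad\|\Gamma-2hC\|\lesssim\sigma w^3.$$
*The number $h$ does not depend on $\sigma$ or $v$, and $(d/\mathrm{tr}\,\Omega)^2\le h\lesssim w^2$. The constants depend only on the law of $(x,y)$.*

By (1), such a block contributes $\sigma v\,x^\top\Gamma y$ to $D_d$ under $P_0$, and its negative under $P_1$.

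**Proof of Theorem 1. Part (a).** Both $\mathbb E_0D^R$ and $-\mathbb E_1D^R$ are KL divergences. Any average $D$ of such discriminants therefore has $\mathbb E_0D\ge0\ge\mathbb E_1D$. If $D$ is constant, the error is $1/2$. Otherwise, apply Lemma 1 to $D$ under $P_0$ and to $-D$ under $P_1$.

**Part (b).** Choose $(x,y)$ satisfying (2) with $\rho=c_\star$, and put $q=2n+6$. Take $\Sigma_0=A_+\oplus I$ and $\Sigma_1=A_-\oplus I$, with $v=\sigma$ and zero means. The Bayes risk does not depend on $\sigma$, and the terms $F_d$ in (1) cancel. As $\sigma\to0$, Lemma 3 gives $\Gamma\to2hC$ with $h>0$ for each $d\le p-q$. Since $x^\top Cy$ has no atoms, all these $\Delta_d$ tend to $\mathbb P(x^\top Cy<0)>c_\star-\eta$. ∎

The proof of Theorem 2 uses the following lemma.

**Lemma 4.** *Let $p\ge4$ and $\eta\in(0,1)$. There is $\Lambda=\mathrm{diag}(\lambda_i)$, with $1=\lambda_1>\cdots>\lambda_p>0$ and $\lambda_p\le\eta\lambda_{p-1}^2$, such that for every $d\le p-3$ the diagonal entries of $\Psi_d(\Lambda)$ satisfy*
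$$\big|\psi_j/\psi_p-\mathbb 1\{j\ge d+2\}\big|\le\eta,\qquad j=1,\ldots,p.$$

**Proof of Theorem 2.** For $s>0$ and $u\ge0$, define the continuous function
$$g(s,u)=\mathbb P(s^2\xi_1^2+s\xi_1\xi_2+u\xi_3\xi_4<0).$$
We have $g(s,0)=\pi^{-1}\arctan(1/s)$. Also, $g(s,u)\to1/2$ as $u\to\infty$, uniformly for bounded $s$. We can thus choose $0<s_-<s_+$ and $u_+$ so that
$$g(s_+,0)<\rho_0<g(s_-,0)<\min_{d\ge1}\rho_d,\qquad\min_{s_-\le s\le s_+}g(s,u_+)>\max_{d\ge1}\rho_d.\tag{4}$$

Let $t=(t_0,\ldots,t_{p-3})$ range over the box $[s_-,s_+]\times[0,u_+]^{p-3}$. Let $T$ be the skew-symmetric matrix with $T_{p1}=t_0$ and $T_{l+2,l+1}=t_l$ for $1\le l\le p-3$, and with all other entries below the diagonal equal to zero. With $\Lambda$ from Lemma 4, take zero means and
$$N=\lambda_p\Lambda^{-1/2}T\Lambda^{-1/2},\qquad\Sigma_0=e^N\Lambda e^{-N},\qquad\Sigma_1=e^{-N}\Lambda e^N.$$
These populations are congruent. We now let $\eta\to0$. All limits below are uniform on the box.

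Put $X=\Lambda^{-1/2}Z$, where $Z$ is the test observation. Under $P_0$ and $P_1$ respectively, $X$ is distributed as $\exp(\pm\lambda_p\Lambda^{-1}T)\xi$. Since $\lambda_p\Lambda^{-1}T\to t_0e_pe_1^\top$, these laws converge in total variation to those of $\xi\pm t_0\xi_1e_p$. The limiting log-likelihood ratio is $2t_0X_1X_p$, so
$$\Delta_p\to g(t_0,0).\tag{5}$$

Next fix $d\le p-3$ and put $V=\Psi_d(\Lambda)/\psi_p$. We have $\|V\|=1$ and $\|N\|\lesssim\lambda_p^{1/2}$. Even powers of $N$ cancel in the expansion
$$e^{-N}Ve^N-e^NVe^{-N}=2(VN-NV)+O(\lambda_p^{3/2}).$$
By (1) and Lemma 2(a),
$$\frac{D_d(Z)}{\lambda_p\psi_p}=X^\top\{VT-TV+O(\lambda_p^{1/2})\}X.$$
The $(i,j)$ entry of $VT-TV$ is $(V_{ii}-V_{jj})T_{ij}$. By Lemma 4, the quadratic form tends to $2t_0X_1X_p+2t_dX_{d+1}X_{d+2}$. The four indices are distinct, so
$$\Delta_d\to g(t_0,t_d).\tag{6}$$

Fix a sufficiently small $\eta$. The quadratic forms above are then nonzero, so the functions $f_0=\rho_0-\Delta_p$ and $f_d=\Delta_d-\rho_d$ are continuous in $t$. By (4)–(6), each $f_l$ is negative on the face of the box where $t_l$ is smallest, and positive on the opposite face. The Poincaré–Miranda theorem states that such functions have a common zero, which proves the result. ∎

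**Proof of Theorem 3. Part (a).** By Theorem 1(a), every limit lies in the cube. Conversely, fix $(\rho_1,\ldots,\rho_m)\in[0,c_\star]^m$ and $\eta>0$. Choose independent vectors $(x_l,y_l)$, with cross-covariances $C_l$, that satisfy (2) for the targets $\rho_l$.

Put $d_{m+1}=p$, and let $\omega\to\infty$ so slowly that $\omega^{2m+1}\ll d_{l+1}/d_l$ for every $l$. Define
$$\sigma_l=\frac p{\omega d_l},\qquad v_l=\omega^{2l}.$$
Let $P_0$ consist of the blocks $(\sqrt{\sigma_l}x_l,\sqrt{v_l}y_l)$, followed by independent $N(0,1)$ coordinates. Obtain $P_1$ by reversing the sign of every $y_l$. The Bayes risk is below $\eta$. Since $1\ll v_l\ll\sigma_l\ll p/d_1$, the stated bounds on $\Sigma_k$ hold for large $p$.

Reversing the sign of a whole block preserves $\Sigma_0$, so $\Psi_d(\Sigma_0)$ is block diagonal by Lemma 2(a). Consequently, $\Psi_d(\Sigma_1)-\Psi_d(\Sigma_0)$ is the sum of the changes caused by reversing one $y_j$ at a time. Lemma 3 applies to each of these.

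Take $d=d_l$, so that $w\asymp\epsilon$, $h\asymp\epsilon^2$ and $\epsilon\sigma_l=1/\omega$. Under $P_0$, the contributions to $D_d$ are as follows.

- Block $l$ contributes $2h\sigma_lv_l\{x_l^\top C_ly_l+o_P(1)\}$, where $h\sigma_lv_l\asymp\epsilon\omega^{2l-1}$.
- A block $j<l$ contributes $O_P(\epsilon v_j)=O_P(\epsilon\omega^{2l-2})$.
- A block $j>l$ contributes $O_P(\epsilon^2\sigma_jv_j)=O_P(\epsilon\omega^{2m}d_l/d_{l+1})=o_P(\epsilon)$.

Block $l$ dominates, and the two class errors are equal by symmetry. Hence $\Delta_{d_l}\to\mathbb P(x_l^\top C_ly_l<0)$, which is within $\eta$ of $\rho_l$. Letting $\eta$ tend to zero sufficiently slowly with $p$ completes the proof.

**Part (b).** Use one block satisfying (2) with $\rho=c_\star$ and $\sigma=v=p^\alpha$, followed by independent coordinates of unit variance. Let $\mu_0=-\mu_1=Me_p$, where $M^2=p^{2\alpha-1}\sqrt{\log p}$. Then (A1) and (A2) hold, and both divergences are at least $2M^2$.

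For $d\ll p^{1-\alpha}$, Lemmas 2(d) and 3 give, under $P_0$,
$$D_d=2hp^{2\alpha}\{x^\top Cy+o_P(1)\}+2\psi_pM^2\{1+o_P(1)\},$$
where $h\asymp\epsilon^2$ and $\psi_p=e_p^\top\Psi_d(\Sigma_0)e_p\asymp\epsilon$. Under $P_1$, the sign is reversed. The ratio of the first coefficient to the second is of order $d/\sqrt{\log p}$, and both assertions follow. ∎

For Theorem 4(a), we need the first two moments of the discriminant. Put
$$a=\|\mu_0-\mu_1\|^2+\{\mathrm{tr}(\Sigma_0-\Sigma_1)\}^2/p,\qquad b=\|\Sigma_0-\Sigma_1\|_F^2.$$

**Lemma 5.** *If $I\preceq\Sigma_k\preceq\kappa I$, then, with constants depending only on $\kappa$,*
$$\mathbb E_0D_d\asymp-\mathbb E_1D_d\asymp\epsilon a+\epsilon^2b,\qquad\mathrm{Var}_kD_d\asymp\epsilon^2a+\epsilon^4b.$$

The factor $\epsilon^2$ in the mean corresponds to the contraction of covariance shape described by Sao (2026).

**Proof of Theorem 4. Part (a).** We may assume $P_0\ne P_1$. The quantity $J=(a+\epsilon b)^2/(a+\epsilon^2b)$ is nondecreasing in $\epsilon\in(0,1]$, because its derivative has the sign of $ab(1-\epsilon)$. It suffices to show that $\Delta_d\to0$ if and only if $J\to\infty$. The "if" part follows from Lemma 5 and Chebyshev's inequality.

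Suppose that $J$ is bounded along a subsequence. Put $s^2=\epsilon^2a+\epsilon^4b$ and $\Theta=\Psi_d(\Sigma_1)-\Psi_d(\Sigma_0)$. Under $P_0$,
$$D_d/s=m_0+\sum_i\{\alpha_i(\xi_i^2-1)+\beta_i\xi_i\}.$$
Here $m_0$ is bounded, the variance is of order one, and the $2s\alpha_i$ are the eigenvalues of $\Sigma_0^{1/2}\Theta\Sigma_0^{1/2}$. Passing to a further subsequence leaves two cases.

If $\|\Theta\|/s\to0$, all cumulants of order at least three vanish in the limit. Then $D_d/s$ is asymptotically normal, and $P_0(D_d<0)$ stays away from zero.

Otherwise, $\|\Theta\|/s\ge c>0$. Exchanging the labels if necessary, we may assume that $\Theta$ has an eigenvalue at most $-cs$. Since $\Sigma_0\succeq I$, some $\alpha_i\le-c/2$. With probability at least $1/2$, the sum of $m_0$ and the other terms is below a fixed constant. Independently, the $i$th term is below minus that constant whenever $|\xi_i|$ exceeds a fixed threshold. Again $P_0(D_d<0)$ stays away from zero.

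**Part (b).** Diagonalize the common covariance matrix and put $m_i=(\mu_0-\mu_1)_i^2/\lambda_i$. The discriminant is linear, so $\Delta_d\to0$ exactly when
$$\Big(\sum_i\lambda_i\psi_im_i\Big)^2\Big/\sum_i(\lambda_i\psi_i)^2m_i\to\infty.$$
By Lemma 2(d), this ratio is of the order of $J(c)=(\sum y_im_i)^2/\sum y_i^2m_i$, where $y_i=\min(\lambda_i,c)$ and $c=1/\epsilon$. The function $J$ is continuous. Away from the points $\lambda_i$,
$$(\log J)'(c)=2\Big(\sum_{\lambda_i>c}m_i\Big)\Big\{\frac1{\sum y_im_i}-\frac c{\sum y_i^2m_i}\Big\}\le0,$$
because $y_i\le c$. Hence $J(1/\epsilon)$ is nondecreasing in $d$. ∎

### 5.2 Proof of the Lemmas

**Proof of Lemma 1.** We invert the Laplace transform along a curve on which it is real. This curve, and the use of the Schwarz–Pick lemma to study it, come from the theory of Lévy processes with completely monotone jumps (Kwaśnicki, 2019).

After a rotation, $Q-\mathbb EQ=\sum_{j=1}^n\{a_j(\xi_j^2-1)/2+b_j\xi_j\}$. Since $Q$ has no atoms, a perturbation allows us to assume that all $a_j\ne0$. Put $\ell(w)=-\log(1-w)-w$. The cumulant generating function $K$ of $Q-\mathbb EQ$ extends to the upper half-plane $\mathbb H$ by
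$$2K(s)=\sum_jk_j,\qquad k_j=\ell(w_j)+(b_j/a_j)^2w_j\ell'(w_j),\qquad w_j=a_js.$$

*Step 1: values on a ray.* Fix $\theta\in(0,\pi)$. Define $U(\zeta)=\mathrm{Im}(e^{-i\theta}\zeta)/\sin\theta$ and $V(\zeta)=\mathrm{Im}\,\zeta/\sin\theta$. For real $r$, let $u(r)$ and $v(r)$ be their values at $\ell(re^{i\theta})$. Then $u(0)=v(0)=0$ and
$$u'(r)=\frac r{|1-re^{i\theta}|^2},\qquad v'(r)=(2\cos\theta-r)u'(r).$$
If $\arg s=\theta$ and $r=a_j|s|$, then
$$(U(k_j),V(k_j))=(u(r),v(r))+(b_j/a_j)^2\,r\,(u'(r),v'(r)).\tag{7}$$
Thus $U(k_j)>0$, and $G(s)=K(s)/s$ maps $\mathbb H$ into itself.

Now let $\theta<\pi/2$. For $r>0$, we can write $v=\varphi(u)$, where $\varphi$ is strictly concave on $(0,\infty)$ with slope $2\cos\theta-r$. It has a unique positive zero $u_\theta$. For $r<0$, equation (7) gives $V(k_j)>0$. So if $V(k_j)\le0$, then $r>0$ and the point (7) lies on a tangent to $\varphi$. Concavity forces $U(k_j)\ge u_\theta$.

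If $K(s)=-\tau<0$, then $\sum V(k_j)=0$ and $\sum U(k_j)=2\tau$. Therefore
$$K(s)=-\tau\ \text{ and }\ \theta=\arg s<\pi/2\qquad\Longrightarrow\qquad2\tau\ge u_\theta.\tag{8}$$
For $Q=\xi_1^2/2$, the equation $K(s)=-\tau$ forces both $\theta<\pi/2$ and $2\tau=u_\theta$.

*Step 2: the curve.* For small $\tau>0$, the equation $K(s)=-\tau$ has a solution $s(\tau)$ that leaves zero in the direction $i$. Since $G$ is not a Möbius map, the Schwarz–Pick lemma gives $|G'|<\mathrm{Im}\,G/\mathrm{Im}\,s$. Where $K$ is negative, this reads $|sG'|<|G|$, so $K'=G+sG'\ne0$ there.

Near a real point $s_0>0$, the function $K$ takes no negative values. Indeed, as $s\to s_0$ in $\mathbb H$:

- If $a_js_0<1$, then $k_j$ tends to a positive number.
- If $a_js_0>1$, then $k_j$ stays bounded and $\mathrm{Im}\,k_j\to\pi$.
- If $a_js_0=1$, then $\mathrm{Re}\,k_j\to\infty$ on $\mathrm{Re}\,s\le s_0$, and $\mathrm{Im}\,k_j\ge\pi/2-o(1)$ on $\mathrm{Re}\,s>s_0$.

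Negative $s_0$ are handled by replacing $Q$ with $-Q$. At infinity, for some real $\beta$,
$$K(s)=-\beta s-(n/2)\log|s|+O(1).\tag{9}$$
The preimage in $\mathbb H$ of any compact interval of negative numbers is thus compact. It follows that $s(\tau)$ continues smoothly for all $\tau>0$, and that $|s(\tau)|\to\infty$. Put $\theta(\tau)=\arg s(\tau)$.

*Step 3: inversion and comparison.* Fourier inversion gives
$$\mathbb P(Q>\mathbb EQ)=\frac12+\frac1\pi\int_0^{i\infty}\mathrm{Im}\Big\{e^{K(s)}\frac{ds}s\Big\}.$$
Move the contour to the curve $s(\tau)$, using circular arcs centered at zero. The small arc contributes nothing in the limit, since $\theta(0+)=\pi/2$. On the large arc, $\mathrm{Re}\,s$ is monotone. By (9), $\mathrm{Re}\,K$ is at most its larger endpoint value plus $O(1)$, and this tends to $-\infty$. Integrating by parts, we obtain
$$\mathbb P(Q>\mathbb EQ)=\frac12+\frac1\pi\int_0^\infty e^{-\tau}\,d\theta(\tau)=\frac1\pi\int_0^\infty e^{-\tau}\theta(\tau)\,d\tau.$$

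Let $\theta_1$ be the angle for $Q=\xi_1^2/2$. It is continuous, and it is injective because $u_{\theta_1(\tau)}=2\tau$. On its curve, $\mathrm{Im}\,s=-\arg(1-s)<\pi$, so $\theta_1$ decreases from $\pi/2$ to $0$. Thus $u_\theta$ is strictly decreasing in $\theta$, and (8) gives $\theta(\tau)\ge\theta_1(\tau)$ for every $\tau$. Hence $\mathbb P(Q>\mathbb EQ)\ge\mathbb P(\xi_1^2>1)$. ∎

**Proof of Lemma 2.** (a) We have
$$u^\top\Psi_R(\Sigma)u=\max_{v\in\mathrm{range}\,\Pi}\,(2u^\top v-v^\top\Sigma v).\tag{10}$$
This gives the assertions about $\Psi_R$. The others hold because $RU$ has the same law as $R$.

(b) Orthogonal invariance gives the stated form. Taking $A=I$ and $A=e_1e_1^\top$ yields $c_1+pc_2=\epsilon$ and $c_1+c_2=\mathbb E\Pi_{11}^2=d(d+2)/\{p(p+2)\}$. The bounds follow from the solution
$$c_1=\frac{d(dp+p-2)}{p(p-1)(p+2)},\qquad c_2=\frac{d(p-d)}{p(p-1)(p+2)}.$$

(c) Sign changes show that $\Psi_d(\Sigma)$ is diagonal, as in Marzetta et al. (2011). The derivative of $\Psi_R$ in the direction $A$ is $-\Psi_RA\Psi_R$. Differentiate the equivariance relation in (a) along rotations of the $(i,j)$ plane, and take the $(i,j)$ entry. This gives the first identity. The second follows from $\mathrm{tr}(\Sigma\Psi_R)=d$ and $\Psi_R\Sigma\Psi_R=\Psi_R$.

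(d) The upper bound follows from (a). For the lower bound, take $u=e_i$ and $v=t\Pi e_i$ in (10), average, and optimize over $t$. By (b),
$$\psi_i\ge\frac{\epsilon^2}{c_1\lambda_i+c_2\mathrm{tr}\,\Sigma}\ge\frac1{3\lambda_i+\kappa/\epsilon}.\qquad∎$$

**Proof of Lemma 3.** The block form follows from Lemma 2(a), applied to sign changes. Split $R=(R_1,R_2)$ after column $2n$, and put
$$W=R_1^\top(R_2\Omega R_2^\top)^{-1}R_1,\qquad G_\pm=R_1^\top(R_1A_\pm R_1^\top+R_2\Omega R_2^\top)^{-1}R_1.$$
Thus $G_\pm$ is the leading block of $\Psi_R(A_\pm\oplus\Omega)$. Each $W_{ii}$ is stochastically dominated by a ratio $\chi_d^2/\chi_{p-2n-d+1}^2$ of independent variables. The denominator has at least seven degrees of freedom, so $\mathbb E\|W\|^k\lesssim w^k$ for $k\le3$.

The matrix $H=A_+-A_-$ has zero diagonal blocks and upper right block $2\sqrt{\sigma v}\,C$. The resolvent identity gives
$$G_--G_+=G_-HG_+,\qquad W-G_\pm=WA_\pm G_\pm.$$
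In particular,
$$\Gamma=2\,\mathbb E\big[(G_-)_{xx}C(G_+)_{yy}+(G_-)_{xy}C^\top(G_+)_{xy}\big].$$
We have $0\preceq G_\pm\preceq W$ and $G_\pm\preceq A_\pm^{-1}$. For either sign, it follows that
$$\|G_{xx}\|\lesssim\min(\|W\|,1/\sigma),\qquad\|G_{yy}\|\le\|W\|,\qquad\|G_{xy}\|^2\le\|G_{xx}\|\|G_{yy}\|.$$
This proves the first bound on $\Gamma$.

For the second, the resolvent identities give $\|G_-HG_+-WHW\|\lesssim\sigma\|H\|\|W\|^3$. The law of $W$ is invariant under signed permutations, and $H$ has zero diagonal. Hence $\mathbb E[WHW]=hH$, where $h=\mathbb E[W_{11}W_{22}+W_{12}^2]\lesssim w^2$. Given $R_2$, the variables $W_{11}$ and $W_{22}$ are independent with mean $\mathrm{tr}\{(R_2\Omega R_2^\top)^{-1}\}$. Jensen's inequality now gives $h\ge(\mathbb EW_{11})^2\ge(d/\mathrm{tr}\,\Omega)^2$. ∎

**Proof of Lemma 4.** For any decreasing spectrum, (3) gives $0\le\psi_p-\psi_j\le\lambda_jh_{pj}$. Summing over $j$, we get
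$$\sum_j(1-\psi_j/\psi_p)\le d+1,\tag{11}$$
and every summand is nonnegative.

Start with $\lambda_1=1$ and $\lambda_2=1/2$. Suppose that $\lambda_1,\ldots,\lambda_{d+1}$ have been chosen, where $d\le p-3$. Let $r_i$ be the columns of $R$. Whatever smaller values are later given to $\lambda_{d+3},\ldots,\lambda_p$, Lemma 2(a) shows that
$$\psi_p\ge\mathbb E\Big[r_p^\top\Big(\sum_{i\le d+1}r_ir_i^\top+\lambda_{d+2}\sum_{i>d+1}r_ir_i^\top\Big)^{-1}r_p\Big].$$
As $\lambda_{d+2}\downarrow0$, the integrand increases to a ratio $\chi_d^2/\chi_2^2$ of independent variables, which has infinite mean. By monotone convergence, we can choose $\lambda_{d+2}<\lambda_{d+1}$ so that $\psi_p\ge p/(\eta\lambda_{d+1})$.

Since $\psi_j\le1/\lambda_j$, we then have $\psi_j/\psi_p\le\eta/p$ for $j\le d+1$. These indices contribute at least $d+1-\eta$ to (11), so each remaining summand is at most $\eta$. Proceed through $d=1,\ldots,p-3$, and finally take $\lambda_p=\eta\lambda_{p-1}^2$. ∎

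**Proof of Lemma 5.** Write $\mu=\mu_0-\mu_1$ and $A=\Sigma_0-\Sigma_1$. Lemma 2(b) gives, for every symmetric $M$,
$$\mathbb E\|\Pi M\Pi\|_F^2\asymp\epsilon^2\|M\|_F^2+\epsilon(\mathrm{tr}M)^2/p.\tag{12}$$
In an orthonormal basis of the row space, the projected covariance matrices lie between $I$ and $\kappa I$. Both projected KL divergences are therefore of order $\|\Pi\mu\|^2+\|\Pi A\Pi\|_F^2$. This proves the assertion about the means.

Put $\Theta=\Psi_d(\Sigma_1)-\Psi_d(\Sigma_0)$. Since $\Pi/\kappa\preceq\Psi_R\preceq\Pi$,
$$\mathrm{Var}_0D_d=\tfrac12\|\Sigma_0^{1/2}\Theta\Sigma_0^{1/2}\|_F^2+\|\Sigma_0^{1/2}\Psi_d(\Sigma_1)\mu\|^2\asymp\|\Theta\|_F^2+\epsilon^2\|\mu\|^2,$$
and similarly under $P_1$. It remains to prove that
$$\|\Theta\|_F\asymp\epsilon|\mathrm{tr}A|/\sqrt p+\epsilon^2\|A\|_F.\tag{13}$$

We have $\Theta=\mathcal H(A)$, where $\mathcal H(M)=\int_0^1\mathbb E[\Psi_RM\Psi_R]\,dt$ and $\Psi_R$ is evaluated at $\Sigma_1+tA$. The operator $\mathcal H$ is self-adjoint and positive for the trace inner product, and $\langle M,\mathcal H(M)\rangle$ has the order given in (12). Also, $\epsilon\kappa^{-2}I\preceq\mathcal H(I)\preceq\epsilon I$.

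We claim that $\mathcal H(I)$ is within $O(\epsilon^2)$ of a scalar matrix in operator norm. Fix $t$, diagonalize $\Sigma=\Sigma_1+tA$, and let a dot denote differentiation along $\Sigma+sI$ at $s=0$. Then $\mathbb E\Psi_R^2=\mathrm{diag}(-\dot\psi_i)$, and (3) gives $\dot\psi_j-\dot\psi_i=(\lambda_i-\lambda_j)\dot h_{ij}$. For $i\ne j$ and $E_{ij}=e_ie_j^\top+e_je_i^\top$,
$$|\dot h_{ij}|=\mathbb E\,\mathrm{tr}(\Psi_R^2E_{ij}\Psi_RE_{ij})\le\mathbb E\,\mathrm{tr}(\Pi E_{ij}\Pi E_{ij})\le6\epsilon^2.$$
Integration over $t$ proves the claim.

Let $A^\circ$ be the traceless part of $A$. By the claim, $|\langle\mathcal H(A^\circ),I/\sqrt p\rangle|\lesssim\epsilon^2\|A\|_F$. By (12) and the Cauchy–Schwarz inequality for $\mathcal H$, the same bound holds with $I/\sqrt p$ replaced by any traceless matrix of unit Frobenius norm. Hence $\|\mathcal H(A^\circ)\|_F\lesssim\epsilon^2\|A\|_F$.

The remaining part of $\Theta$ is $(\mathrm{tr}A/p)\mathcal H(I)$, whose Frobenius norm is of order $\epsilon|\mathrm{tr}A|/\sqrt p$. This gives the upper bound in (13), and also
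$$\epsilon|\mathrm{tr}A|/\sqrt p\lesssim\|\Theta\|_F+\epsilon^2\|A\|_F.$$
Finally, $\langle A,\Theta\rangle\gtrsim\epsilon^2\|A\|_F^2$ implies $\epsilon^2\|A\|_F\lesssim\|\Theta\|_F$. These two estimates give the lower bound in (13). ∎
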